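# Dimension-free convex optimization with isotropic erroneous oracles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Singer and Vondrák showed that an adversarial error of size $n^{-1/2+\delta}$ in a zeroth-order oracle makes convex optimization in $\mathbb R^n$ intractable. We show that this hardness requires the error to be aligned with the objective, and that correlation alone cannot cause it. Suppose the error is any random field bounded by $\epsilon$ whose law is invariant under rotations. Then every convex function from the Euclidean ball to $[0,1]$ can be minimized in polynomial time to within $O(\epsilon^{1/3}+\sqrt{\log n/n})$. Analogous results hold for concave maximization with relative error and, up to logarithmic factors, for the cube. The guarantees persist, with an $o(1)$ loss, when the orientation of the error carries $o(n)$ bits of information about the objective, and this threshold is sharp on the ball.

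## 1 Introduction

Suppose we wish to minimize a convex function and every evaluation may be off by $\epsilon$. If the inaccuracies are independent and centered, averaging removes them. If an adversary chooses them, Singer and Vondrák [15] proved that the oracle can be worthless: over the unit cube, even with $\epsilon=n^{-1/2+\delta}$, polynomially many queries do essentially no better than returning the center.

One reason they gave for studying this model is that real errors are correlated. Their hard error has a second feature, however: it is built from the objective, so as to cancel it on a slab. To separate the two features, we let the adversary design the error freely and limit only its control over the error's orientation.

Let $f$ be an objective on a convex body $K\subset\mathbb R^n$. Knowing $f$ and the algorithm, the adversary picks an arbitrary Borel function $\xi:\mathbb R^n\to[-\epsilon,\epsilon]$. It also picks a distribution on orthogonal matrices whose Kullback–Leibler divergence from the uniform (Haar) distribution is at most $I$. A single hidden matrix $U$ is drawn from this distribution.

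- An **absolute** $(\epsilon,I)$-erroneous oracle returns $\widetilde f(x)=f(x)+\xi(Ux)$.
- A **relative** $(\epsilon,I)$-erroneous oracle returns $\widetilde f(x)=(1+\xi(Ux))f(x)$.

When $I=0$ we call the error *isotropic*. Every measurable random field bounded by $\epsilon$ with a rotation-invariant law is a mixture of such errors, since composing it with an independent uniform $U$ does not change its law. It need not be Gaussian, continuous or centered, and its correlations need not decay. Larger values of $I$ lead toward the model of [15]. For instance, an adversary that keeps the most damaging of $2^j$ uniformly random orientations has $I\le j$.

**Averaging fails with isotropic error.** Let $u$ be a random unit vector and let the error be $(\epsilon\sqrt n/\log n)\langle u,x\rangle$, truncated to $[-\epsilon,\epsilon]$. On any polynomial set of points fixed in advance in the unit ball, the truncation is inactive with high probability. For constant $\epsilon$, gradient estimates from these points therefore have a bias of almost $\sqrt n$. Isotropic errors can also create exponentially many local minima. Moreover, an adaptive algorithm is steered by the error, so its later queries are not independent of $U$. This leads to the question we study.

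*Can an error defeat convex optimization without being aimed at the objective?*

**Main Results.** On round domains it cannot. We call $f(\bar x)-\inf_K f$ the *loss* of an output $\bar x$. All our algorithms run in time $n^{O(1)}$, query only points of $K$, and do not need to know $I$.

- For minimizing a convex $f:K\to[0,1]$ over the ball with an absolute oracle, the expected loss is
$$O\Big(\epsilon^{1/3}+\sqrt{(I+\log n)/n}\Big).$$
Over the cube the same holds with $\epsilon$ and $I+\log n$ each multiplied by $\log n$ (Theorem 4.2). Thus an isotropic error of size $o(1/\log n)$ is harmless on the cube, whereas an adversarial error of size $n^{-1/2+\delta}$ is fatal.
- For maximizing a nonnegative concave function with a relative oracle, the approximation ratio is one minus the same expression (Theorem 4.3). With isotropic error $o(1/\log n)$ we get $1-o(1)$ over the cube, and also over assignments to a fixed number $k$ of agents. The optimal adversarial ratios for $\epsilon\ge n^{-1/2+\delta}$ are $1/2$ and $1/k$, up to $o(1)$ [15].
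- For affine objectives over the ball, with $n^{-1/2+\delta}\le\epsilon\le1$ and $I\le n$, the optimal expected loss with polynomially many queries is $\Theta(\epsilon+I/n)$ (Theorems 5.1 and 5.2). Hence, for $n^{-1/2+\delta}\le\epsilon=o(1)$, convex functions on the ball can be minimized with vanishing loss **if and only if $I=o(n)$**.
- Invariance under translations cannot replace invariance under rotations, even for centered errors (Theorem 5.3).

The algorithms rest on a structural fact, Theorem 3.3. After a suitable smoothing, an arbitrary convex function plus an arbitrary bounded isotropic field has, with high probability, no local minimum far above the optimum, outside a small neighborhood of the origin.

For general convex objectives we do not determine the optimal exponent of $\epsilon$, which lies between $1/3$ and $1$. Our bounds also deteriorate on bodies that are far from round, such as the simplex.

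### 1.1 Related work

Optimization with bounded errors in function values was already discussed by Nemirovsky and Yudin [12]. With independent noise, any inverse polynomial accuracy is attainable with polynomially many queries [1]. With adversarial error, Belloni et al. [3] achieve loss $O(n\epsilon)$. Following [15], Risteski and Li [14] showed that for Lipschitz functions on the ball the optimal loss is $\min\{n^{1/4}\sqrt\epsilon,\ n\epsilon,\ 1\}$ up to logarithmic factors; see [13] for refinements. To our knowledge these worst-case guarantees were also the best available for general isotropic error. They are vacuous for $\epsilon\ge n^{-1/2}$, and our bound improves on them whenever $\epsilon\gg n^{-3/2}\log n$.

The closest algorithm is that of Jin et al. [9], who find second-order stationary points of a Gaussian smoothing of the oracle. Their analysis makes the derivatives of the smoothed error uniformly small, which forces $\epsilon$ to shrink with $n$. In our regime those derivatives can be polynomially large.

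Local minima of random landscapes have been counted with the Kac–Rice formula for isotropic Gaussian fields in radial wells [6, 7], in anisotropic quadratic wells [4], and on the sphere with a linear signal [2]. These works compute sharp thresholds from the Gaussian law of the Hessian. We borrow their first-moment approach, but have neither a law for the field nor a formula for the well. In their place we use a change of variables in the spirit of the Alexandrov–Bakelman–Pucci estimate [8, Section 9.1].

## 2 Preliminaries

**Notation.** We assume that $n$ exceeds a large absolute constant. We write $|\cdot|$ for the Euclidean norm, $B$ for its unit ball and $\omega_n$ for the volume of $B$. Throughout, $Z\sim N(0,\mathrm{Id}/n)$. For a symmetric matrix $H$, let $\det_+H=\det H$ if $H\succeq0$, and $\det_+H=0$ otherwise. For a nonempty bounded set $S$, let $w(S)=\mathbb E\sup_{y\in S}\langle u,y\rangle\ge0$, where $u$ is a uniform unit vector. Running times count real arithmetic operations and oracle calls.

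**Concentration and change of measure.** We use two standard tools.

**Claim 2.1** ([10]). *If $\phi$ is 1-Lipschitz and $u$ is a uniform unit vector in $\mathbb R^n$, then $\Pr[\phi(u)\le\mathbb E\phi-t]\le e^{-nt^2/4}$ for all $t\ge0$.*

**Claim 2.2.** *Suppose that for uniform $U$, a function $\beta(U)\ge0$ satisfies $\Pr[\beta>t]\le e^{-\mu t^2}$ for all $t\ge t_0$. Then $\mathbb E\beta^2\le t_0^2+2(I+1)/\mu$ under any law of divergence at most $I$ from uniform.*

*Proof.* Let $\phi=\mu(\beta^2-t_0^2)_+/2$. Under the uniform law $\Pr[\phi>s]\le e^{-2s}$, so $\mathbb E e^\phi\le2$. Under the other law, the entropy inequality [5, Section 4.9] gives $\mathbb E\phi\le I+\log\mathbb E_{\rm unif}\,e^{\phi}\le I+1$. □

**Approximate local minima.** A $C^2$ function on $\mathbb R^n$ is *$N$-regular* if, on $2B$, its gradient and Hessian have norm at most $N$ and its Hessian is $N$-Lipschitz. Given $N\ge n$, we call $x$ an *approximate local minimum* of $G$ if
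$$|\nabla G(x)|\le N^{-7}\quad\text{and}\quad\nabla^2G(x)\succeq-N^{-7}\,\mathrm{Id}.$$
It is well known that such points can be found efficiently. We need a version that never leaves a sublevel set.

**Claim 2.3.** *Let $G$ be $2N$-regular, and suppose $\mathcal L=\{x:G(x)\le G(x_0)\}\subseteq B$. Starting from $x_0$, one can find an approximate local minimum in $\mathcal L$ from $N^{O(1)}$ estimates of $G,\nabla G,\nabla^2G$. Each estimate needs accuracy $N^{-O(1)}$ and is taken within distance $N^{-8}$ of $\mathcal L$.*

*Proof.* Put $\gamma=N^{-7}$, $t=\gamma/(10N)$ and $\eta=\gamma t^2/10$, and use accuracy $\eta/10$. At $x$, try a step of length $t$ against the estimated gradient, and steps of length $t$ in both directions along a lowest eigenvector of the estimated Hessian. Take a step whose estimated decrease is at least $\eta/2$, and stop if there is none.

Each step taken decreases $G$ by at least $0.3\eta$, and $G$ varies by at most $4N$ on $B$. This bounds the number of steps. If $|\nabla G(x)|>\gamma$, the gradient step gains at least $0.8\gamma t-Nt^2\ge\eta$. If $\nabla^2G(x)$ has an eigenvalue below $-\gamma$, one of the other steps gains at least $0.4\gamma t^2-Nt^3/3\ge\eta$. So we stop only at an approximate local minimum. □

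## 3 Local minima under isotropic error

We first smooth the oracle in a way that controls the Laplacian and the radial derivative of the error. We then show that this is enough to exclude bad local minima, although the gradient of the error remains large.

### 3.1 Smoothing

Fix $\sigma\in[n^{-1/2},1/2]$. Let $\theta$ be uniform on $[1-\sigma,1+\sigma]$ and $\tau$ uniform on $[1,2]$, with $\theta,\tau,Z$ independent. Define
$$Y_x=\theta x+\sigma\sqrt\tau\,Z,\qquad Th(x)=\mathbb E\,h(Y_x).$$
The operator $T$ commutes with orthogonal maps. If $h$ is convex, then $Th$ is convex and $Th\ge h$. Differentiating the Gaussian density gives
$$\nabla Th(x)=\mathbb E\Big[h(Y_x)\frac{\theta n}{\sigma\sqrt\tau}Z\Big],\qquad \nabla^2Th(x)=\mathbb E\Big[h(Y_x)\frac{\theta^2n}{\sigma^2\tau}(nZZ^{\mathsf T}-\mathrm{Id})\Big],\tag{1}$$
and a similar formula for third derivatives. Subtracting a constant from $h$ does not change these formulas.

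Suppose that $h$ is the sum of an $n^4$-Lipschitz function and a function bounded by 1. Then the formulas show that $Th$ is $n^{O(1)}$-regular. By Chebyshev's inequality, polynomially many samples estimate $Th$, $\nabla Th$ and $\nabla^2Th$ at any point of $2B$, with any inverse polynomial accuracy and failure probability.

**Lemma 3.1.** *Let $|\xi|\le\epsilon$, $R=T\xi$ and $\kappa=5\epsilon/\sigma^2$. Whenever $|x|\ge\sigma/2$,*
$$\|\nabla^2R(x)\|_F\le\kappa n,\qquad |\operatorname{tr}\nabla^2R(x)|\le\kappa n,\qquad |\langle\nabla R(x),x\rangle|\le\kappa|x|.\tag{2}$$

*Proof.* We have $\mathbb E\theta^2\le13/12$. For symmetric $H$ with $\|H\|_F=1$, the variable $nZ^{\mathsf T}HZ-\operatorname{tr}H$ has second moment 2. The first bound follows from (1) and Cauchy–Schwarz.

Let $\xi_t(y)=\mathbb E\,\xi(y+\sqrt tZ)$. The heat equation $\operatorname{tr}\nabla^2\xi_t=2n\,\partial_t\xi_t$ lets us integrate over $\tau$:
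$$\operatorname{tr}\nabla^2R(x)=\frac{2n}{\sigma^2}\,\mathbb E\big[\theta^2\big(\xi_{2\sigma^2}(\theta x)-\xi_{\sigma^2}(\theta x)\big)\big].$$
This gives the second bound.

Finally let $g(\theta)=\mathbb E_\tau\,\xi_{\sigma^2\tau}(\theta x)$. Then $\langle\nabla R(x),x\rangle=\frac1{2\sigma}\int_{1-\sigma}^{1+\sigma}\theta g'(\theta)\,d\theta$. Integrating by parts bounds its absolute value by $(1+\sigma)\epsilon/\sigma\le\kappa|x|$. □

### 3.2 Counting local minima

The next lemma shows that, inside an expected determinant, a randomly rotated Hessian satisfying (2) costs no more than $O(\kappa)\,\mathrm{Id}$. Comparing Haar and Gaussian matrices through the polar decomposition is a classical device; see [11].

**Lemma 3.2.** *Let $m\ge8$ and $q>0$. Let $A\succeq0$ and $Q$ be symmetric $m\times m$ matrices with $\operatorname{tr}Q\le qm$ and $\|Q\|_F\le qm$. For a uniform orthogonal $W$,*
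$$\mathbb E\,{\det}_+(A+W^{\mathsf T}QW)\le\det(A+12q\,\mathrm{Id}).$$

*Proof.* Let $D=(A+12q\,\mathrm{Id})^{-1}$, $Q_0=Q-(\operatorname{tr}Q/m)\mathrm{Id}$ and $H=A+W^{\mathsf T}QW$. If $H\succeq0$, the eigenvalues of $DH$ are nonnegative. Applying $t\le e^{t-1}$ to them gives
$$\det D\cdot{\det}_+H\le e^{\operatorname{tr}(DH)-m}\le\exp\big(\operatorname{tr}(DW^{\mathsf T}Q_0W)-11q\operatorname{tr}D\big).\tag{3}$$

Realize $W$ through the polar decomposition $\Gamma=WP$ of a standard Gaussian $m\times m$ matrix. Then $P$ is independent of $W$, and its law is invariant under orthogonal conjugation. Hence there are constants $a,b$ with $\mathbb E[Puu^{\mathsf T}P]=auu^{\mathsf T}+b\,\mathrm{Id}$ for every unit vector $u$. By linearity, $\mathbb E[PDP]=aD+b(\operatorname{tr}D)\mathrm{Id}$.

We have $\mathbb E(P^2)_{11}=m$ and $\mathbb E(P^4)_{11}=m(2m+1)$. The first identity says that $a+mb=m$. Hölder's inequality gives
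$$a+b=\mathbb E[(P_{11})^2]\ge(\mathbb EP_{11})^2\ge\frac{(\mathbb E(P^2)_{11})^3}{\mathbb E(P^4)_{11}}=\frac{m^2}{2m+1}.$$
Therefore $b\le1$ and $a\ge m^2/(2m+1)-1\ge m/3$.

Since $\operatorname{tr}Q_0=0$, we have $\mathbb E[\operatorname{tr}(D\Gamma^{\mathsf T}Q_0\Gamma)\mid W]=a\operatorname{tr}(DW^{\mathsf T}Q_0W)$. Let $q_i$ and $d_j$ be the eigenvalues of $Q_0$ and $D$, and put $t_{ij}=q_id_j/a$. Then $|t_{ij}|\le1/4$ and $\sum t_{ij}=0$. By Jensen's inequality,
$$\mathbb E\,e^{\operatorname{tr}(DW^{\mathsf T}Q_0W)}\le\mathbb E\,e^{\operatorname{tr}(D\Gamma^{\mathsf T}Q_0\Gamma)/a}=\prod_{i,j}(1-2t_{ij})^{-1/2}\le e^{2\sum t_{ij}^2}.$$
Here $2\sum t_{ij}^2\le18q^2\|D\|_F^2\le\frac32q\operatorname{tr}D$. So the right side of (3) has expectation at most 1. □

**Theorem 3.3.** *Let $F$ be convex and let $R$ satisfy (2). Suppose both are $N$-regular, where $N\ge\max\{n,\kappa,1/\kappa,1/\sigma\}$. Let $S\subseteq B$ be nonempty and let $U$ be uniform. With probability at least*
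$$1-N^{18}e^{-n\,w(S)^2/4},$$
*every approximate local minimum $x$ of $G(x)=F(x)+R(Ux)$ with $\sigma\le|x|\le1$ satisfies*
$$F(x)<\sup_SF+400\kappa.$$

The idea of the proof is as follows. At a stationary point the gradient of the error cancels $p=\nabla F(x)$. By symmetry, this event has density roughly at most $1/(\omega_n|p|^n)$. Lemma 3.2 replaces the Kac–Rice weight by the Jacobian of the injective map $x\mapsto\nabla F(x)+O(\kappa)x$. The count thus becomes an integral over gradients, from which the shape of $F$ has disappeared. At a bad point, convexity confines the gradient to an exponentially small set of directions.

*Proof.* Put $\ell=\sup_SF$, $s=N^{-5}$, $\lambda=37\kappa$ and $a=304\kappa$. Define the deterministic set
$$X=\big\{x:\ \sigma/2\le|x|\le2,\ \ F(x)\ge\ell+399\kappa,\ \ |\langle\nabla F(x),x\rangle|\le2\kappa|x|\big\}$$
and the random variable
$$\mathcal N=\frac1{\omega_ns^n}\int_X\mathbf 1\big[|\nabla G(x)|\le s\big]\ {\det}_+\big(\nabla^2G(x)+\kappa\,\mathrm{Id}\big)\,dx.$$

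**Step 1: a bad point forces $\mathcal N\ge1/4$.** Let $x_1$ be an approximate local minimum with $\sigma\le|x_1|\le1$ and $F(x_1)\ge\ell+400\kappa$. Let $H=\nabla^2G(x_1)$ and $J=H+\frac\kappa2\mathrm{Id}$. Since $H\succeq-\frac\kappa4\mathrm{Id}$, we have $J\succeq\frac\kappa4\mathrm{Id}$ and $\|HJ^{-1}\|\le1$.

Consider the ellipsoid $x_1+(1-\frac1n)sJ^{-1}B$. Each of its points $x$ has $|x-x_1|\le4N^{-4}$. By regularity,
$$|\nabla G(x)|\le N^{-7}+(1-\tfrac1n)s+16N^{-7}\le s,\qquad \nabla^2G(x)+\kappa\,\mathrm{Id}\succeq J.$$
Likewise $\sigma/2\le|x|\le2$ and $F(x)\ge\ell+399\kappa$. By (2), $|\langle\nabla F(x),x\rangle|\le(\kappa+s)|x|$, so $x\in X$. The ellipsoid has volume $\omega_n(1-\frac1n)^ns^n/\det J$. Hence $\mathcal N\ge(1-\frac1n)^n\ge1/4$.

**Step 2: gradients at points of $X$.** Fix $x\in X$. Write $p=\nabla F(x)$, $A=\nabla^2F(x)$ and $z=p+\lambda x$. For every $y\in S$, convexity gives
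$$\langle z,y\rangle=\langle p,y-x\rangle+\langle p,x\rangle+\lambda\langle x,y\rangle\le-399\kappa+4\kappa+74\kappa\le-a.\tag{4}$$
It follows that $|z|\ge a$. Also $|z|\le N+2\lambda\le75N$.

Let $p^\perp$ be the component of $p$ orthogonal to $x$, which is also that of $z$. The component of $z$ along $x$ has length at most $2\kappa+2\lambda=a/4$. Therefore
$$|p^\perp|^2\ge|z|^2-a^2/16>s^2,\qquad |p^\perp|^{-(n-2)}\le|z|^{-(n-2)}\exp\Big(\frac{na^2}{16|z|^2}\Big).\tag{5}$$

**Step 3: the expected integrand.** Keep $x$ fixed, and let $g=U^{\mathsf T}\nabla R(Ux)$ and $Q=U^{\mathsf T}\nabla^2R(Ux)U$. Let $\mathcal E$ be the event $|p+g|\le s$. If $W$ is an independent orthogonal matrix fixing $x$, then $UW$ is again uniform. Replacing $U$ by $UW$ replaces $(g,Q)$ by $(W^{\mathsf T}g,W^{\mathsf T}QW)$. We use this twice.

First take $W$ uniform among the matrices fixing $x$. This shows that the component $g^\perp$, when nonzero, has a uniform direction in $x^\perp$. On $\mathcal E$ it is nonzero and makes an angle of at most $\varphi=\arcsin(s/|p^\perp|)$ with $-p^\perp$. A cap of angular radius $\varphi\le\pi/2$ in the $(n-2)$-sphere has measure at most $\sin^{n-2}\varphi$, as one sees by substituting $\sin t=\sin\varphi\sin t'$ in $\int_0^\varphi\sin^{n-3}t\,dt$. Thus
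$$\Pr[\mathcal E]\le(s/|p^\perp|)^{n-2}.\tag{6}$$

Next take $W$ uniform among the matrices fixing the plane $V=\operatorname{span}(x,p)$ pointwise. This leaves $\mathcal E$ unchanged. Use primes for compressions to $V^\perp$. The determinant of a positive semidefinite matrix is at most the product of the determinants of its diagonal blocks, so
$${\det}_+(A+\kappa\,\mathrm{Id}+W^{\mathsf T}QW)\le(3N)^2\,{\det}_+(A'+\kappa\,\mathrm{Id}+W'^{\mathsf T}Q'W').$$
By (2), both $\operatorname{tr}Q'$ and $\|Q'\|_F$ are at most $(1+\sqrt2)\kappa n\le3\kappa(n-2)$. Lemma 3.2 with $q=3\kappa$ bounds the average over $W$ by $9N^2\det(A'+\lambda\,\mathrm{Id})$.

The Schur complement of $A'+\lambda\,\mathrm{Id}$ in $A+\lambda\,\mathrm{Id}$ is at least $\lambda\,\mathrm{Id}$. Hence $\det(A'+\lambda\,\mathrm{Id})\le\lambda^{-2}\det(A+\lambda\,\mathrm{Id})$, and
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,{\det}_+(A+\kappa\,\mathrm{Id}+Q)\big]\le N^4\Pr[\mathcal E]\,\det(A+\lambda\,\mathrm{Id}).\tag{7}$$

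**Step 4: change of variables.** Since $F$ is convex, the map $x\mapsto z=\nabla F(x)+\lambda x$ is injective. Its Jacobian is $\det(A+\lambda\,\mathrm{Id})$. Combine (5)–(7), change variables, and write $z=ru$ with $|u|=1$. By (4) and $s^{-2}=N^{10}$,
$$\mathbb E\mathcal N\le nN^{14}\int_a^{75N}r\,e^{na^2/(16r^2)}\ \Pr_u\Big[\sup_{y\in S}\langle u,y\rangle\le-\frac ar\Big]\,dr.$$
The supremum is a 1-Lipschitz function of $u$ with mean $w(S)\ge0$. By Claim 2.1 the probability is at most $e^{-nw(S)^2/4}e^{-na^2/(4r^2)}$. Thus $\mathbb E\mathcal N\le75^2N^{17}e^{-nw(S)^2/4}$. Step 1 and Markov's inequality finish the proof. □

## 4 Optimization over round bodies

For $0<\rho\le1$, call a convex body $K\subseteq B$ **$\rho$-round** if $\Pr[\rho Z\notin K]\le n^{-C_0}$. Here $C_0\ge20$ is an absolute constant fixed in the proof below. Such a body contains $(\rho/\sqrt n)B$, since otherwise a separating halfspace would exclude $\rho Z$ with constant probability. We assume that the gauge $\|x\|_K=\inf\{t>0:x\in tK\}$ can be evaluated.

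The ball is $\frac12$-round. By a union bound, a polytope with $O(n)$ facets that lies between $rB$ and $B$ is $\Omega(r\sqrt{n/\log n})$-round. We center and rescale the following two domains from [15], so that rotations act about their centers and within their affine hulls.

- The cube has $r=n^{-1/2}$, so $\rho^{-2}=O(\log n)$.
- The polytope of assignments of $m$ items to $k$ agents has $n=m(k-1)$ and $r\ge1/(k\sqrt m)$, so $\rho^{-2}=O(k\log n)$.

Minimization and maximization both follow from one proposition. In it, $C_1\ge100$ is a sufficiently large absolute constant.

**Proposition 4.1.** *Let $K$ be $\rho$-round, $n^{-2}\le\epsilon\le1$, and $C_1\rho^{-1}\sqrt{\log n/n}\le\alpha\le1/100$. Let $f:K\to\mathbb R\cup\{\infty\}$ be convex, with values in a bounded interval of length $n$ on $(1-\alpha/2)K$. Fix any $x^*\in K$ and put*
$$M(\beta)=\sup\{f(y):y\in(1-\beta)x^*+\beta K\}.$$
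*Given $\rho$, $\alpha$ and an absolute $(\epsilon,I)$-erroneous oracle, an $n^{O(1)}$-time algorithm returns $\bar x\in K$ such that, with probability at least $1-1/n$,*
$$f(\bar x)\le M(\beta)+O\Big(\frac{\epsilon}{\alpha^2\rho^2}\Big).$$
*Here $\beta\in(0,1]$ is a random variable with $\mathbb E\beta^2=O\big(\alpha^2+I/(\rho^2n)\big)$.*

*Proof.* We add a convex penalty that keeps the search inside $K$ and away from the origin, where Theorem 3.3 does not apply.

**The algorithm.** Let $\sigma=\alpha\rho/100\ge n^{-1/2}$. Draw $b=\rho Z$. With probability $1-O(n^{-C_0})$ we have $\pm b\in K$ and $|b|\ge\rho/2$. Condition on such a $b$, which is independent of $U$. We run the following procedure for both $b$ and $-b$ and keep the result with the smaller oracle value. This choice costs at most $2\epsilon$.

Every point of $(1-\alpha)K$ is the center of a ball of radius $1/n$ inside $(1-\alpha/2)K$. So $f$ is $n^2$-Lipschitz on $(1-\alpha)K$, and
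$$\hat f(x)=\min_{y\in(1-\alpha)K}\big(f(y)+n^2|x-y|\big)$$
is a convex extension of it from this set. With $e=b/|b|$, define
$$\pi(x)=(\|x\|_K-1+3\alpha)_++(3\sigma-\langle e,x\rangle)_+,\qquad h=\hat f+n^2\pi.$$
Since $K\supseteq B/n$, the convex function $h$ is $n^4$-Lipschitz. Let $F=Th$, $R=T\xi$ and $G=F+R\circ U=T(h+\xi\circ U)$. By Section 3.1, Theorem 3.3 applies with $\kappa=5\epsilon/\sigma^2$ and $N$ a fixed power of $n$.

The procedure runs Claim 2.3 on $G$ from $x_0=b/2$, with estimates obtained by sampling. It can evaluate $h+\xi\circ U$ on $(1-\alpha)K$, where this function equals $\widetilde f+n^2\pi$. If it needs any other value, or exceeds the step bound of Claim 2.3, it returns $0$.

**Good samples.** Call a sample $(\theta,\tau,Z)$ *good* if $\rho Z\in K$ and $|Z|\le2$. A sample is bad with probability at most $2n^{-C_0}$. For $x\in K$, a good sample satisfies
$$\|Y_x\|_K\le\|x\|_K+\alpha,\qquad|Y_x-x|\le4\sigma.\tag{8}$$
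Let $\mathcal D=\{x:\|x\|_K\le1-4\alpha,\ \langle e,x\rangle\ge7\sigma\}$. For $x\in\mathcal D$, every good sample has $h(Y_x)=f(Y_x)$. One good sample gives $Y_x=x$, and every sample has $h(Y_x)\le h(x)+n^4|Y_x-x|$. Since $\mathbb E|Y_x-x|^2\le1$, Cauchy–Schwarz gives
$$F(x)\le\sup_{\rm good}f(Y_x)+n^4\sqrt{2n^{-C_0}}\le\sup_{\rm good}f(Y_x)+\epsilon\qquad(x\in\mathcal D).\tag{9}$$

**The procedure finds an approximate local minimum.** We have $x_0\in\mathcal D$. If $G(x)\le G(x_0)$, then (9) gives
$$h(x)\le F(x)\le F(x_0)+2\epsilon\le\max_{(1-\alpha)K}f+3.$$
As $\hat f\ge\min_{(1-\alpha)K}f$, it follows that $\pi(x)\le(n+3)/n^2\le\sigma$. Thus $\|x\|_K\le1-3\alpha+\sigma$ and $\sigma\le|x|\le1$.

So as long as the estimates are accurate, they are requested only at points of $(1-2\alpha)K$. By (8), good samples then fall in $(1-\alpha)K$. Some number $n^C$ of samples makes all estimates accurate with probability $1-n^{-2}$, where $C$ depends on neither $C_0$ nor $C_1$. Fix $C_0=C+20$. Then, for every $U$, with total probability at least $1-1/n$ both runs return approximate local minima that lie in $(1-\alpha)K$ and have norm in $[\sigma,1]$.

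**Quality of the output.** Consider the run in which $\langle b,x^*\rangle\ge0$. Let $K_0=K\cap2\rho B$. Since $\rho Z\in K_0$ for good samples, $w(K_0)\ge\rho\,\mathbb E[|Z|\mathbf 1_{\rm good}]\ge\rho/2$. For $20\alpha\le t\le1$ let
$$S_t=\Big(1-\frac t2\Big)x^*+\frac t8\,b+\frac t{64}K_0,\qquad\text{so that}\quad w(S_t)\ge\frac{t\rho}{128}.$$
Each $y\in S_t$ has $\|y\|_K\le1-t/4$ and $\langle e,y\rangle\ge t\rho/32$. Hence $S_t\subseteq\mathcal D$.

For a good sample, $Y_y$ is a nonnegative combination of $x^*$, $b$, a point of $K_0$ and $\rho Z$, all of which lie in $K$. The total weight is at most $(1+\sigma)(1-t/4)+\alpha/50\le1$. The weight of $x^*$ is at least $(1-\sigma)(1-t/2)\ge1-t$. So $Y_y\in(1-t)x^*+tK$, and (9) gives $\sup_{S_t}F\le M(t)+\epsilon$.

For uniform $U$ and large enough $C_1$, the conclusion of Theorem 3.3 fails for $S_t$ with probability at most
$$N^{18}e^{-n\rho^2t^2/2^{16}}\le e^{-n\rho^2t^2/2^{17}}.$$
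Let $\beta$ be the least $t<1$ of the form $20\alpha\cdot2^j$, $j\ge0$, for which the conclusion holds, and let $\beta=1$ if there is none. For uniform $U$ we get $\Pr[\beta>t]\le e^{-n\rho^2t^2/2^{19}}$ for all $t\ge20\alpha$. Claim 2.2 yields the bound on $\mathbb E\beta^2$.

If $\beta<1$, the output $x$ of this run satisfies $f(x)\le h(x)\le F(x)\le M(\beta)+\epsilon+400\kappa$. If $\beta=1$, then $f(x)\le M(1)$ trivially. □

### 4.1 Convex minimization

Write
$$\Delta=\Big(\frac{\epsilon}{\rho^2}\Big)^{1/3}+\sqrt{\frac{I+\log n}{\rho^2n}}.$$

**Theorem 4.2.** *Let $K$ be $\rho$-round. There is an $n^{O(1)}$-time algorithm that, given an absolute $(\epsilon,I)$-erroneous oracle for any convex $f:K\to[0,1]$, returns $\bar x\in K$ with*
$$\mathbb Ef(\bar x)\le\inf_Kf+O(\Delta).$$

*Proof.* We may assume $\epsilon\ge n^{-2}$, as this changes $\Delta$ by at most a constant factor. Take
$$\alpha=\max\big\{(\epsilon/\rho^2)^{1/3},\ C_1\rho^{-1}\sqrt{\log n/n}\big\}.$$
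If $\alpha>1/100$ the claim is trivial. Otherwise apply Proposition 4.1. By convexity $M(\beta)\le f(x^*)+\beta$, and by the choice of $\alpha$ we have $\epsilon/(\alpha\rho)^2\le\alpha$. Therefore
$$\mathbb Ef(\bar x)\le f(x^*)+\sqrt{\mathbb E\beta^2}+O(\alpha)+1/n=f(x^*)+O(\Delta).$$
The algorithm does not depend on $x^*$, so we may take the infimum over $x^*$. □

For a 1-Lipschitz objective whose oracle is available on all of $B$, the theorem also covers an arbitrary closed convex constraint set $\mathcal P\subseteq B$ onto which we can project. We minimize $f+\operatorname{dist}(\cdot,\mathcal P)$ over $B$, after rescaling, and project the result onto $\mathcal P$.

### 4.2 Concave maximization

Taking logarithms turns a relative error into an absolute one with the same orientation.

**Theorem 4.3.** *Let $K$ be $\rho$-round. There is an $n^{O(1)}$-time algorithm that, given a relative $(\epsilon,I)$-erroneous oracle for any concave $f:K\to\mathbb R_+$, returns $\bar x\in K$ with*
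$$\mathbb Ef(\bar x)\ge(1-O(\Delta))\sup_Kf.$$

*Proof.* We may assume that $n^{-2}\le\epsilon\le1/2$, that $f\not\equiv0$, and that the $\alpha$ of the previous proof is at most $1/100$.

Let $x\in(1-\alpha/2)K$ and $y\in K$. Since $x+B/n\subseteq K$, the point $x-(y-x)/(2n)$ lies in $K$. Concavity and nonnegativity give $f(x)\ge f(y)/(2n+1)$. So the convex function $-\log f$ is finite on $(1-\alpha/2)K$ and varies there by at most $\log(2n+1)$.

The function $-\log\widetilde f$ is an absolute $(2\epsilon,I)$-erroneous oracle for $-\log f$. Also $f\ge(1-\beta)f(x^*)$ on $(1-\beta)x^*+\beta K$. By Proposition 4.1, with probability at least $1-1/n$,
$$f(\bar x)\ge(1-\beta)e^{-O(\alpha)}f(x^*).$$
Take expectations, and then the supremum over $x^*$. □

## 5 Optimization of affine functions

The hard instances of [15] are affine. For this class, over the ball, we determine the effect of both $\epsilon$ and $I$ up to constants. The upper bound improves on Theorem 4.2 because smoothing does not change an affine function.

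**Theorem 5.1.** *There is an $n^{O(1)}$-time algorithm that, given an absolute $(\epsilon,I)$-erroneous oracle for any affine $f:B\to[0,1]$, has expected loss $O(\epsilon+(I+\log n)/n)$.*

*Proof.* Assume $n^{-2}\le\epsilon\le1$, and extend $f$ affinely to $\mathbb R^n$. Take $\sigma=1/20$, a point $x_0$ of norm $1/2$, and $\mathcal D=x_0+B/8$. Let
$$\psi(x)=n^4(|x-x_0|-1/8)_+^3,\qquad F=f+\psi,\qquad G=T(f+\xi\circ U)+\psi.$$
Since $Tf=f$, we have $G=F+(T\xi)\circ U$. Theorem 3.3 applies with $\kappa=2000\epsilon$ and $N=n^{O(1)}$.

If $G(x)\le G(x_0)$, then $\psi(x)\le|x-x_0|/2+2$, so $|x-x_0|\le1/8+1/n$. Hence all samples with $|Z|\le2$ requested by Claim 2.3 lie in $B$. With probability at least $1-1/n$, starting from $x_0$, we find an approximate local minimum $x$ in this sublevel set. Return the projection of $8(x-x_0)$ onto $B$. Its loss is at most $8(F(x)-\min_{\mathcal D}f)+4/n$.

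Let $v$ be a unit vector minimizing $f$ over $B$. For $0<t\le1$ let
$$S_t=x_0+\tfrac18\big\{\sqrt{1-t^2}\,v+ty:\ y\perp v,\ |y|\le1\big\}\subseteq\mathcal D.$$
Then $\sup_{S_t}F\le\min_{\mathcal D}f+t^2$ and $w(S_t)\ge t/16$. Let $\beta$ be the infimum of those $t$ for which the conclusion of Theorem 3.3 holds for $S_t$, or 1 if there are none. The loss is $O(\beta^2+\epsilon+1/n)$.

For uniform $U$ we have $\Pr[\beta>t]\le N^{18}e^{-nt^2/1024}$. Claim 2.2, with $\mu=n/2048$ and $t_0=O(\sqrt{\log n/n})$, gives $\mathbb E\beta^2=O((I+\log n)/n)$. □

We now show that this is optimal. In particular, the condition $I=o(n)$ in Theorem 4.2 is necessary for vanishing loss on the ball.

**Theorem 5.2.** *Fix $\delta>0$ and let $n$ be large. Let $n^{-1/2+\delta}\le\epsilon\le1$ and $0\le I\le n$. For every randomized algorithm making at most $e^{n^\delta}$ queries, there are an affine $f:B\to[0,1]$ and an absolute $(\epsilon,I)$-erroneous oracle on which its expected loss is $\Omega(\epsilon+I/n)$.*

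The second case below uses the hiding argument of [15], applied to the one component of the objective that the error knows.

*Proof.* We choose the instance at random, so it suffices to treat deterministic algorithms. The error will be a function of $\langle u,x\rangle$, where $u$ is the first row of $U$.

*Case $I\le\epsilon n$.* Let $u,v$ be independent uniform unit vectors. Let $f(x)=\frac12-\frac\epsilon2\langle v,x\rangle$, with error $-\frac\epsilon2\langle u,x\rangle$ on $B$ and $0$ outside. This error is isotropic. The oracle depends only on $u+v$, and $\mathbb E[v\mid u+v]=(u+v)/2$. Hence $\mathbb E\langle v,\bar x\rangle\le\mathbb E|u+v|/2\le1/\sqrt2$, and the expected loss is at least $\epsilon/7$.

*Case $I>\epsilon n$.* Let $v$ be a uniform unit vector, $f(x)=\frac12-\frac12\langle v,x\rangle$ and $c=\frac14\sqrt{I/n}$. Let $U$ be uniform conditioned on
$$c\le\langle u,v\rangle\le c+1/n.$$
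Before conditioning, $\langle u,v\rangle$ has density at least $(1-t^2)^{n/2}\ge e^{-I/4}$ at each $t\in[0,2c]$. So the condition has probability at least $e^{-I/4}/n\ge e^{-I}$, and the divergence is at most $I$.

Let the error be $\frac c2\langle u,x\rangle$ truncated to $[-\epsilon,\epsilon]$, and put $z=v-cu$. On the slab $|\langle u,x\rangle|\le\epsilon/8$, the oracle returns $\frac12-\frac12\langle z,x\rangle$.

Condition on $z$. We have $|z|\ge3/4$ and $|\langle u,z\rangle|\le1/n$, and the law of $u$ is invariant under rotations fixing $z$. By Claim 2.1 in $z^\perp$, any fixed $x\in B$ lies outside the slab with probability at most $2e^{-n\epsilon^2/2000}$.

Run the algorithm on $\frac12-\frac12\langle z,x\rangle$. By a union bound, with probability at least $1/2$ all its queries and its output lie in the slab. In that event the run on the true oracle is identical. Then $\langle u,\bar x\rangle\le\epsilon/8\le c/2$, so $|\bar x-v|\ge c/2$, and
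$$f(\bar x)=\tfrac12(1-\langle v,\bar x\rangle)\ge\tfrac14|\bar x-v|^2\ge\frac{I}{256n}.$$
The minimum of $f$ is 0, which proves the claim. □

Finally, translation invariance does not give the same protection. Randomized rounding of the function values is already a hard error.

**Theorem 5.3.** *Fix $\delta>0$ and let $\epsilon\ge n^{-1/2+\delta}$. For every randomized algorithm making at most $e^{n^\delta}$ queries, there are an affine $f:B\to[0,1]$ and a random additive error on which its loss is at least $(1-\epsilon)/2$ with probability at least $1/2-o(1)$. The error has a translation-invariant law and is uniform on $[-\epsilon,\epsilon]$ at every point.*

*Proof.* Let $f(x)=\frac12-\frac12\langle v,x\rangle$ for a uniform unit vector $v$, and let $t$ be uniform on $[\frac12-\epsilon,\frac12+\epsilon]$. The oracle rounds $f(x)$ to the nearest point of $t+2\epsilon\mathbb Z$. The error is a $2\epsilon$-periodic sawtooth function of $f(x)-t$, so for each $v$ it has the stated properties.

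With probability $1/2$ we have $|t-\frac12|\le\epsilon/2$. The oracle then returns $t$ throughout the slab $|\langle v,x\rangle|<\epsilon$. By Claim 2.1 and the same union bound as above, all queries and the output stay in this slab with probability $1-o(1)$. On the slab $f\ge(1-\epsilon)/2$, while the minimum of $f$ is 0. □
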